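# SYMMETRIC DUALITY WITH VARIABLE WEIGHTS: A COUNTEREXAMPLE AND A FIRST-ORDER PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric duality theorem of Chandra and Durga Prasad is false as stated, even for quadratic, strongly concave-convex payoffs. Its hypotheses do give a dual feasible point with the same objective value and an equilibrium of the associated game, and this is proved by a short argument using only first derivatives. Efficiency of the dual point is recovered under two further hypotheses, global strict convexity in the second variable and a reply condition of Blackwell's type, neither of which can be omitted.

## 1. Introduction

Symmetric dual programs go back to Dorn [7] in the quadratic case and to Dantzig, Eisenberg and Cottle [6] in the nonlinear case. Their connection with minimax problems was developed by Mangasarian and Ponstein [8] and Rockafellar [10], among others.

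Weir and Mond [11] gave a multi-objective version in which the weight vector is held fixed in the dual. Chandra and Durga Prasad [3] let the weights vary in both programs. Their main result [3, Theorem 3] asserts that, under convexity and Hessian conditions, an efficient primal solution with positive weights yields an efficient dual solution.

The aim of this note is a simpler proof of that result. The aim cannot be met at full strength, because **the result is false**. Section 4 gives two counterexamples and locates the error. Vector minimax problems are known to behave differently from scalar ones [4, 9], but I know of no earlier correction of [3].

Dual feasibility, equality of the objective values and the equilibrium property remain true. They are obtained in [3] from a Fritz John system with five groups of multipliers, by a calculation with second derivatives and the exclusion of a degenerate case. Section 3 replaces that argument by a separation lemma and a maximisation over a compact set. The constraints are never differentiated, so continuous differentiability and a local strict concavity condition suffice. Section 4 then restores the full conclusion, with variable weights, under two added hypotheses.

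The individual devices are classical. Adding a linear term to the payoff comes from conjugate duality [10]. Maximising a weighted sum over the points that improve on a given point is the efficiency test of Wendell and Lee [12] and Benson [1]. Estimate (7) is the envelope argument of Danskin [5], and condition (R) is modelled on Blackwell's approachability condition [2].

## 2. Preliminaries and the pair of problems

For vectors, $a\leqq b$ and $a<b$ are read componentwise, while $a\le b$ means $a\leqq b$ and $a\neq b$. Put $e=(1,\dots,1)^T\in R^p$ and $\Lambda=\{\lambda\in R^p:\lambda\geqq0,\ \lambda^Te=1\}$. Throughout, $K:R^m\times R^n\to R^p$ is continuously differentiable, and $\nabla_1,\nabla_2$ are the gradients in its two arguments. The problems are as follows.

**(P):** V-min $F(x,y,\mu)=K(x,y)-\big(x^T\nabla_1[\mu^TK(x,y)]\big)e$, subject to
$$\nabla_1[\mu^TK(x,y)]\leqq0,\qquad x\geqq0,\ y\geqq0,\ \mu\in\Lambda.$$

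**(D):** V-max $G(u,v,\alpha)=K(u,v)-\big(v^T\nabla_2[\alpha^TK(u,v)]\big)e$, subject to
$$\nabla_2[\alpha^TK(u,v)]\geqq0,\qquad u\geqq0,\ v\geqq0,\ \alpha\in\Lambda.$$

In [3] the dual is misprinted, with V-min and with the primal variables $x,\mu$ in its objective. The form above is the one that reduces to the pair of [6] for $p=1$, as [3] intends. Example 1 covers the printed form too. Every feasible point of (D) satisfies
$$G(u,v,\alpha)\leqq K(u,v).\tag{1}$$

DEFINITION 1. *A feasible point of* (P) *with value $\bar F$ is* efficient *if no feasible point has $F\le\bar F$, and* weakly efficient *if none has $F<\bar F$. For* (D) *the inequalities are reversed.*

DEFINITION 2. *(Corley* [4]*): A pair $(\bar x,\bar y)\geqq0$ is an* equilibrium point *of the game with payoff $K$ if no $x\geqq0$ has $K(x,\bar y)\ge K(\bar x,\bar y)$ and no $y\geqq0$ has $K(\bar x,y)\le K(\bar x,\bar y)$.*

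Concavity of a real function $f$ at $a$ is used only through the inequality $f(b)\leqq f(a)+(b-a)^T\nabla f(a)$ for $b\geqq0$. Strict convexity at $a$ is used only through the opposite strict inequality for $b\ne a$. The following lemma is a standard form of Gordan's alternative.

LEMMA 1. *Let $f:R^N\to R^p$ be differentiable at $a\geqq0$. Then either $f'(a)(b-a)<0$ for some $b\geqq0$, or there is $\lambda\in\Lambda$ with*
$$\nabla[\lambda^Tf(a)]\geqq0,\qquad a^T\nabla[\lambda^Tf(a)]=0.$$

PROOF. If the first case fails, the convex set $\{f'(a)(b-a):b\geqq0\}$ misses the open negative orthant. Separating the two sets gives $\lambda\in\Lambda$ with $(b-a)^T\nabla[\lambda^Tf(a)]\geqq0$ for all $b\geqq0$. Take $b-a$ to be each unit coordinate vector, and then take $b=0$. ∎

The statement under examination is the following.

ASSERTION. *(*[3, Theorem 3]*): Suppose that*

(a) *$(\bar x,\bar y,\bar\mu)$ is efficient for* (P) *and $\bar\mu>0$;*

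(b) *$\nabla_{11}[\bar\mu^TK(\bar x,\bar y)]$ is negative definite;*

(c) *each $K_i(\cdot,\bar y)$ is concave at $\bar x$, and each $K_i(\bar x,\cdot)$ is strictly convex at $\bar y$.*

*Then $(\bar x,\bar y,\bar\alpha)$ is efficient for* (D) *for some $\bar\alpha$.*

Write $\bar K=K(\bar x,\bar y)$. Gradients of $K$ written without arguments are taken at $(\bar x,\bar y)$. By Taylor's formula, (b) implies the weaker condition

(b′) *for some $r>0$ and all $x\geqq0$ with $0<|x-\bar x|\leqq r$,*
$$\bar\mu^TK(x,\bar y)<\bar\mu^T\bar K+(x-\bar x)^T\nabla_1[\bar\mu^TK].$$

## 3. An enlarged vector-valued game and the primal problem

Let the maximising player choose $x\geqq0$. Let the minimising player choose $w=(y,q)\geqq0$, where $q\in R^m$, and let the payoff be
$$L(x,w)=K(x,y)+(q^Tx)e.$$
Locally unimprovable replies in this game give feasible points of (P).

LEMMA 2. *Let $z\geqq0$ and $w=(y,q)\geqq0$, and suppose that no $x\geqq0$ near $z$ has $L(x,w)>L(z,w)$. Then for some $\mu$ the point $(z,y,\mu)$ is feasible for* (P)*, with value $L(z,w)$.*

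PROOF. Apply Lemma 1 to $-L(\cdot,w)$ at $z$. The first case is excluded, since a short step towards $b$ would increase every component of $L$. So some $\mu\in\Lambda$ satisfies
$$\nabla_1[\mu^TK(z,y)]\leqq-q\leqq0,\qquad -z^T\nabla_1[\mu^TK(z,y)]=q^Tz.$$
These relations give feasibility and the value, respectively. ∎

The idea of the next proof is that a descent direction for $L$ can be corrected to a path of such replies at a cost of only $o(t)$.

THEOREM 1. *(Necessary conditions): Let $(\bar x,\bar y,\bar\mu)$ be weakly efficient for* (P)*, with $\bar\mu>0$, and let* (b′) *hold. Then there is $\bar\alpha\in\Lambda$ such that $(\bar x,\bar y,\bar\alpha)$ is feasible for* (D) *and*
$$\bar x^T\nabla_1[\bar\mu^TK]=0=\bar y^T\nabla_2[\bar\alpha^TK].\tag{2}$$
*If $\bar x>0$, then also $\nabla_1[\bar\alpha^TK]=0$.*

PROOF. Put
$$\bar q=-\nabla_1[\bar\mu^TK]\geqq0,\quad \bar w=(\bar y,\bar q),\quad \ell=\bar\mu^TL,\quad B=\{x\geqq0:|x-\bar x|\leqq r\}.$$
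Then $L(\bar x,\bar w)=F(\bar x,\bar y,\bar\mu)$. By the choice of $\bar q$ and by (b′),
$$\nabla_x\ell(\bar x,\bar w)=0,\qquad \ell(x,\bar w)<\ell(\bar x,\bar w)\quad\text{for }x\in B\setminus\{\bar x\}.\tag{3}$$

Apply Lemma 1 to $L$ at $(\bar x,\bar y,\bar q)$. In the second case there is $\bar\alpha\in\Lambda$ for which
$$\big(\nabla_1[\bar\alpha^TK]+\bar q,\ \ \nabla_2[\bar\alpha^TK],\ \ \bar x\big)\tag{4}$$
is nonnegative and orthogonal to $(\bar x,\bar y,\bar q)$. Each of the three blocks then contributes zero to the inner product, which gives feasibility and (2). If $\bar x>0$, it also gives $\bar q=0$ and $\nabla_1[\bar\alpha^TK]=0$.

It remains to exclude the first case. In that case there is a segment $(x_t,w_t)=(\bar x+th,\bar w+tk)\geqq0$, $0\leqq t\leqq1$, along which
$$L(x_t,w_t)=L(\bar x,\bar w)-td+o(t)\quad\text{as }t\downarrow0,\qquad d>0.\tag{5}$$
For small $t>0$, let $z_t$ maximise $\ell(\cdot,w_t)$ on the compact set
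$$\{x\in B:\ L(x,w_t)\geqq L(x_t,w_t)\},\tag{6}$$
which contains $x_t$. Any limit point $z$ of $z_t$ as $t\downarrow0$ satisfies $\ell(z,\bar w)\geqq\ell(\bar x,\bar w)$. Hence $z_t\to\bar x$ by (3). The mean value theorem, the continuity of $\nabla_w\ell$ and the two parts of (3) now give
$$\begin{aligned}
\ell(z_t,w_t)&=\ell(z_t,\bar w)+t\,k^T\nabla_w\ell(\bar x,\bar w)+o(t)\\
&\leqq\ell(\bar x,\bar w)+t\,k^T\nabla_w\ell(\bar x,\bar w)+o(t)=\ell(x_t,w_t)+o(t).
\end{aligned}\tag{7}$$
Thus the nonnegative vector $L(z_t,w_t)-L(x_t,w_t)$ has $\bar\mu$-weighted sum $o(t)$. Since $\bar\mu>0$, each of its components is $o(t)$. So (5) yields
$$L(z_t,w_t)<F(\bar x,\bar y,\bar\mu)\quad\text{for small }t>0.$$

By the choice of $z_t$, no $x\in B$ has $L(x,w_t)>L(z_t,w_t)$. Also $|z_t-\bar x|<r$ for small $t$. Lemma 2 therefore shows that $L(z_t,w_t)$ is the value of a feasible point of (P), contrary to weak efficiency. ∎

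## 4. Symmetric duality

The dual point of Theorem 1 need not be efficient. The two examples below refute the Assertion for different reasons.

**Example 1.** Let $m=n=1$ and $p=2$. Fix any $c\geqq0$ and put
$$K_1(x,y)=(x-y)-(x-c)^2+2(y-c)^2,$$
$$K_2(x,y)=(y-x)-(x-c)^2+2(y-c)^2.$$
Both functions are strongly concave in $x$ and strongly convex in $y$ everywhere, so (b) and (c) hold. Take $\bar x=\bar y=c$ and $\bar\mu=(\frac12,\frac12)$. This point is feasible for (P), with $F=\bar K=0$.

To check (a), let $(x,y,\mu)$ be feasible and put $g=\nabla_1[\mu^TK(x,y)]\leqq0$. Expanding the quadratic $\mu^TK(\cdot,y)$ about $x$ gives
$$(y-c)^2=\mu^TK(y,y)=\mu^TK(x,y)+(y-x)g-(y-x)^2.$$
Hence
$$\mu^TF(x,y,\mu)=(y-c)^2+(y-x)^2-yg.$$
All three terms are nonnegative. So $F\leqq0$ forces $x=y=c$, and then $F=-cg\,e\geqq0$, whence $F=0$. Thus (a) holds.

The dual constraint is $\alpha_2-\alpha_1+4(v-c)\geqq0$. For $0<t<\frac14$ it holds with equality at
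$$u=v=c+t,\qquad \alpha=(\tfrac12+2t,\ \tfrac12-2t),$$
where $G=(t^2,t^2)>0$. By (1), every feasible point $(c,c,\bar\alpha)$ has $G\leqq0$. **No point $(\bar x,\bar y,\bar\alpha)$ is even weakly efficient for (D).**

The dual as printed in [3] fails too. For $c=0$ and $x=\bar x$, it minimises $K(u,v)$. The feasible point $(2,0,\bar\mu)$ has $K=G=(-2,-6)$, whereas $K=G=0$ at every point $(0,0,\bar\alpha)$.

**Example 2.** Let $m=n=p=1$ and $K(x,y)=-x^2+y^2+xy(4-3y)$. Then $F=x^2+y^2$, so the feasible point $(0,0)$ is optimal for (P). Also $\nabla_{11}K=-2$, $K(x,0)=-x^2$ and $K(0,y)=y^2$. Hence (a)–(c) hold. But $\nabla_2K(1,1)=0$, so $(1,1)$ is feasible for (D) with value $1$, while $(0,0)$ has value $0$.

The error in [3] lies in Theorem 1 of that paper, according to which every equilibrium point gives efficient solutions of both programs. Its proof compares $\bar K$ with a payoff in which both strategies have changed, although an equilibrium controls only one change at a time. In Example 1 the pair $(c,c)$ is an equilibrium, because $K_1+K_2=-2(x-c)^2+4(y-c)^2$. So that theorem is false as well.

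The corrected theorem uses two further conditions.

(C) *For every $u\geqq0$, each $K_i(u,\cdot)$ is strictly convex on the nonnegative orthant.*

(R) *Every $u\geqq0$ has a reply $y\geqq0$ with $K(u,y)\leqq\bar K$.*

THEOREM 2. *(Corrected symmetric duality): Assume* (a)*,* (c) *and either* (b) *or* (b′)*. Then there is $\bar\alpha\in\Lambda$ with the following properties.*

(i) *$(\bar x,\bar y,\bar\alpha)$ is feasible for* (D)*, and $F(\bar x,\bar y,\bar\mu)=G(\bar x,\bar y,\bar\alpha)=\bar K$.*

(ii) *$(\bar x,\bar y)$ is an equilibrium point.*

(iii) *If* (C) *and* (R) *hold, then $(\bar x,\bar y,\bar\alpha)$ is efficient for* (D)*.*

(iv) *If* (C) *holds and $\bar x>0$, then $(\bar x,\bar y,\bar\alpha)$ is efficient for* (D) *with $\alpha$ fixed at $\bar\alpha$.*

PROOF. Take $\bar\alpha$ from Theorem 1, which gives (i). By (c), feasibility and (2),
$$\bar\mu^TK(x,\bar y)\leqq\bar\mu^T\bar K+x^T\nabla_1[\bar\mu^TK]\leqq\bar\mu^T\bar K\qquad(x\geqq0),\tag{8}$$
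$$\bar\alpha^TK(\bar x,y)>\bar\alpha^T\bar K+y^T\nabla_2[\bar\alpha^TK]\geqq\bar\alpha^T\bar K\qquad(y\geqq0,\ y\ne\bar y).\tag{9}$$
As $\bar\mu>0$, these inequalities prove (ii).

Now assume (C), and suppose that a feasible point of (D) has $G(u,v,\alpha)\ge\bar K$. By (1),
$$K(u,v)\ge\bar K.\tag{10}$$
For $y\geqq0$ with $y\ne v$, condition (C) and dual feasibility give
$$\alpha^TK(u,y)>\alpha^TK(u,v)+(y-v)^T\nabla_2[\alpha^TK(u,v)]\geqq\alpha^TG(u,v,\alpha)\geqq\alpha^T\bar K.\tag{11}$$
By (10) and (11), no $y\geqq0$ has $K(u,y)\leqq\bar K$. This contradicts (R) and proves (iii).

For (iv), suppose instead that $\alpha=\bar\alpha$ and $\bar x>0$. Then $\nabla_1[\bar\alpha^TK]=0$ by Theorem 1, so $\bar\alpha^TK(u,\bar y)\leqq\bar\alpha^T\bar K$ by (c). Hence (11) forces $v=\bar y$, and (10) contradicts (ii). ∎

Neither added hypothesis can be omitted from (iii). Example 1 satisfies (C), and Example 2 satisfies (R) with $y=0$. Moreover, when all admissible dual weights are positive, the conclusion of the Assertion itself forces (R) near $\bar x$.

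THEOREM 3. *(Local necessity of the reply condition): Assume* (a)*,* (b′) *and* (c)*. Suppose that every $\alpha\in\Lambda$ satisfying*
$$\nabla_2[\alpha^TK]\geqq0,\qquad \bar y^T\nabla_2[\alpha^TK]=0\tag{12}$$
*has $\alpha>0$. If some point $(\bar x,\bar y,\alpha^*)$ is efficient for* (D)*, then every $u\geqq0$ sufficiently near $\bar x$ has a reply $y\geqq0$ with $K(u,y)\leqq\bar K$.*

PROOF. Suppose that there are points $u_j\geqq0$, tending to $\bar x$, with no such reply. Let $\rho_j(y)$ be the componentwise positive part of $K(u_j,y)-\bar K$, so that $\rho_j(y)\ne0$ for all $y\geqq0$. Let $v_j$ minimise the continuously differentiable function $|\rho_j(y)|^2$ over $y\geqq0$, $|y-\bar y|\leqq1$.

Since $\rho_j(\bar y)\to0$, each limit point $v$ of the $v_j$ satisfies $K(\bar x,v)\leqq\bar K$. So $v_j\to\bar y$ by (9). For large $j$ the constraint $|y-\bar y|\leqq1$ is therefore inactive. With $\alpha_j=\rho_j(v_j)/e^T\rho_j(v_j)\in\Lambda$, the first-order conditions read
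$$\nabla_2[\alpha_j^TK(u_j,v_j)]\geqq0,\qquad v_j^T\nabla_2[\alpha_j^TK(u_j,v_j)]=0.$$
Every limit point of the $\alpha_j$ satisfies (12), so $\alpha_j>0$ for large $j$. Then $(u_j,v_j,\alpha_j)$ is feasible for (D), and
$$G(u_j,v_j,\alpha_j)=K(u_j,v_j)>\bar K\geqq G(\bar x,\bar y,\alpha^*).$$
This contradicts efficiency. ∎

REMARK 1. *For $p=1$, condition* (R) *holds with $y=\bar y$, by* (8)*. Ordinary convexity then suffices in* (C)*, since it gives $G\leqq K(u,\bar y)\leqq\bar K$ at every dual feasible point. This recovers the scalar symmetric duality theorem of* [6]*, with* (b′) *in place of a Hessian condition.*

REMARK 2. *Part* (iv) *of Theorem* 2 *is the analogue for this pair of the fixed-weight duality of* [11]*. Example* 1 *with $c=1$ satisfies all of its hypotheses. The requirement that the dual weights be fixed, which* [3] *set out to remove, therefore cannot simply be dropped from* (iv)*.*
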